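# A SHORT PROOF OF THE VEXLER–WOLLNER ERROR REPRESENTATION FOR OPTIMIZATION PROBLEMS WITH CONTROL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short proof of the representation, due to Vexler and Wollner, of the finite element error in a quantity of interest for elliptic optimization problems with box constraints on the control. As in their theorem, the data are sufficiently differentiable, and solutions of the continuous and discrete optimality and dual systems are assumed to exist. The proof never varies the multipliers of the bounds. It gives an identity with two constraint terms in place of eight, and the only complementarity it needs is that the dual control be orthogonal to the primal multiplier on both levels. The original formula follows by orthogonality, and the two estimates of Vexler and Wollner for the cost functional are special cases.

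**Key words.** optimal control, control constraints, a posteriori error estimates, dual weighted residuals, quantity of interest

**AMS subject classifications.** 65N50, 65N30, 65K10

## 1. Introduction.

In this paper we revisit goal-oriented error estimation for optimization problems in which a state $u$ and a control $q$ are coupled by an elliptic equation, and $q$ is subject to bounds $q_-\le q\le q_+$. Given a finite element solution $(q_h,u_h)$ and a functional $I$, one wants to express

$$I(q,u)-I(q_h,u_h)$$

through weighted residuals and a cubic remainder.

For problems without bounds, Becker and Rannacher [1] treat the cost functional by applying the trapezoidal rule to the derivative of the Lagrangian $\mathcal L$. Becker and Vexler [2, 3] reach a general $I$ through the functional $I(\xi)+\mathcal L'(\xi)(\zeta)$, where $\xi$ is the primal and $\zeta$ a dual variable; see [4] for a later version with inexact solutions. We use both of these ideas. For the cost functional, the effect of inequality constraints has been expressed through the continuous and discrete multipliers by Hintermüller and Hoppe [6] for control constraints and by Günther and Hinze [5] for state constraints. The form of our constraint terms, a sum of multipliers paired with an error, follows this work.

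The combination of control constraints with a general $I$ is the main theorem of Vexler and Wollner [8, Theorem 4.3], and theirs is the only proof of it that we know. It treats four multipliers as additional unknowns of a functional in ten variables. The partial derivatives of this functional are matched with those of two further Lagrangians. The multiplier directions then need a separate argument, because the discrete multiplier spaces need not lie in the continuous ones.

Our observation is that this enlargement is unnecessary. The functional of the *unconstrained* theory can be used unchanged. It is no longer stationary, but its derivative at the solution is given by the multipliers. Evaluating it at the two ends of a segment proves Theorem 4.1, and one orthogonality identity turns the result into the formula of [8] (Theorem 4.2). No extended Lagrangian is differentiated, and no auxiliary minimization problem or sign condition enters. The trapezoidal rule remains, since the remainder in the statement is its error term. Theorem 4.1 also covers some degenerate problems for which the hypotheses of [8] cannot be met.

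Sections 2 and 3 fix the continuous and the discrete setting. Section 4 contains the error representations and their proofs, which use no result of [8]. Section 5 works out a degenerate example.

## 2. Optimization problem.

Let $V$ be a Hilbert space and $Q=L^2(\omega)$, where $\omega$ has finite measure, and write $(\cdot,\cdot)$ for the scalar product of $Q$. The problem is to minimize $J(q,u)=J_1(u)+\frac\alpha2\|q\|^2$, $\alpha>0$, subject to

$$a(q,u)(\varphi)=f(\varphi)\quad\forall\varphi\in V,\qquad q\in Q_{\rm ad}=\{r\in Q\mid q_-\le r\le q_+\text{ a.e.}\}. \tag{2.1}$$

Here $f\in V'$, the form $a$ is linear in $\varphi$, and $-\infty\le q_-<q_+\le\infty$. On $\mathcal X=Q\times V\times V$ we have the Lagrangian

$$\mathcal L(\xi)=J(q,u)+f(z)-a(q,u)(z),\qquad \xi=(q,u,z).$$

We regard $J$ and the quantity of interest $I\colon Q\times V\to\mathbb R$ as functions of $\xi$ that do not depend on $z$. The following assumption is in force throughout.

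*Assumption 1.* The maps $a$ and $J$ have four directional derivatives and $I$ has three. These derivatives are symmetric multilinear forms in the directions, and the remainder integrals of section 4 exist.

The first sentence is [8, Assumptions 2–4]. The second spells out conventions implicit in the statements of [8].

The equations of the optimality system for $\xi\in\mathcal X$, with a multiplier $\mu\in Q$ for the bounds, can be collected as

$$\mathcal L'(\xi)(\delta\xi)+(\mu,\delta q)=0\qquad\forall\,\delta\xi=(\delta q,\delta u,\delta z)\in\mathcal X. \tag{2.2}$$

The dual equation for $\zeta=(p,v,y)\in\mathcal X$, with a multiplier $\nu\in Q$, is

$$I'(\xi)(\delta\xi)+\mathcal L''(\xi)(\delta\xi,\zeta)+(\nu,\delta q)=0\qquad\forall\,\delta\xi\in\mathcal X. \tag{2.3}$$

Conditions on the multipliers will be stated where they are used. They involve the active sets $\omega_\pm=\{q=q_\pm\}$ and the spaces

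$$Q_\pm=\{r\in Q\mid r=0\text{ a.e. outside }\omega_\pm\}.$$

## 3. Finite element discretization.

Let $Q_h\subset Q$ and $V_h\subset V$ be finite element spaces and $\mathcal X_h=Q_h\times V_h\times V_h$. We use only that they are linear subspaces. For $\xi_h=(q_h,u_h,z_h)$ and $\zeta_h=(p_h,v_h,y_h)$ in $\mathcal X_h$ and $\mu_h,\nu_h\in Q_h$, define the residuals on $\mathcal X$ by

$$\begin{aligned}
\rho(\delta\xi)&=\mathcal L'(\xi_h)(\delta\xi)+(\mu_h,\delta q),\\
\rho^*(\delta\xi)&=I'(\xi_h)(\delta\xi)+\mathcal L''(\xi_h)(\delta\xi,\zeta_h)+(\nu_h,\delta q).
\end{aligned} \tag{3.1}$$

The Galerkin versions of (2.2) and (2.3) are

$$\rho=0\ \text{ on }\mathcal X_h,\qquad \rho^*=0\ \text{ on }\mathcal X_h. \tag{3.2}$$

As before, we set $\omega_{\pm,h}=\{q_h=q_\pm\}$ and

$$Q_{\pm,h}=\{r\in Q_h\mid r=0\text{ a.e. outside }\omega_{\pm,h}\}.$$

*Remark 3.1.* The six residuals of the state, adjoint and control variables in [8] are the components of (3.1):

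$$\rho(\delta\xi)=\tilde\rho_q(\delta q)+\rho_z(\delta u)+\rho_u(\delta z),\qquad
\rho^*(\delta\xi)=\tilde\rho_p(\delta q)+\tilde\rho_y(\delta u)+\tilde\rho_v(\delta z).$$

## 4. A posteriori error estimation.

We first prove an identity that does not mention the bounds. We then deduce from it the main theorem of [8] and the estimates for the cost functional.

### 4.1. Error in the quantity of interest.

For $s\in[0,1]$ put $\xi_s=\xi_h+s(\xi-\xi_h)$ and $\zeta_s=\zeta_h+s(\zeta-\zeta_h)$, and let

$$g(s)=I(\xi_s)+\mathcal L'(\xi_s)(\zeta_s),\qquad R=\frac12\int_0^1 g'''(s)\,s(s-1)\,ds.$$

The function $g$ is three times differentiable, because $\mathcal L'(\xi_s)(\zeta_s)=(1-s)\mathcal L'(\xi_s)(\zeta_h)+s\mathcal L'(\xi_s)(\zeta)$. The trapezoidal rule reads

$$g(1)-g(0)=\tfrac12\big(g'(0)+g'(1)\big)+R. \tag{4.1}$$

Indeed, the function $g-(s-\frac12)g'+\frac12s(s-1)g''$ has derivative $\frac12s(s-1)g'''$, and an everywhere differentiable function with integrable derivative satisfies the fundamental theorem of calculus [7, Theorem 7.21].

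**THEOREM 4.1.** *Suppose that (2.2), (2.3) and (3.2) hold and that $(\mu,p)=(\mu_h,p_h)=0$. Then, for all $\tilde\xi_h,\tilde\zeta_h\in\mathcal X_h$,*

$$I(q,u)-I(q_h,u_h)=\tfrac12\rho(\zeta-\tilde\zeta_h)+\tfrac12\rho^*(\xi-\tilde\xi_h)-\tfrac12C+R, \tag{4.2}$$

*where*

$$C=(\mu+\mu_h,\,p-p_h)+(\nu+\nu_h,\,q-q_h).$$

*Proof.* By (2.2) and (3.2), $\mathcal L'(\xi)(\zeta)=-(\mu,p)=0$ and $\mathcal L'(\xi_h)(\zeta_h)=-(\mu_h,p_h)=0$. Hence $g(1)=I(q,u)$ and $g(0)=I(q_h,u_h)$. The product rule gives

$$g'(s)=I'(\xi_s)(\xi-\xi_h)+\mathcal L''(\xi_s)(\xi-\xi_h,\zeta_s)+\mathcal L'(\xi_s)(\zeta-\zeta_h).$$

Using (2.2), (2.3) at $s=1$ and (3.1) at $s=0$, we find

$$\begin{aligned}
g'(1)&=-(\nu,q-q_h)-(\mu,p-p_h),\\
g'(0)&=-(\nu_h,q-q_h)-(\mu_h,p-p_h)+\rho^*(\xi-\xi_h)+\rho(\zeta-\zeta_h).
\end{aligned}$$

By (3.2), we may replace $\xi_h,\zeta_h$ in the last two terms by $\tilde\xi_h,\tilde\zeta_h$. Now (4.1) is (4.2). ∎

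### 4.2. The formula of Vexler and Wollner.

In [8] each multiplier is split into parts belonging to the two bounds.

*Assumption 2.* We have

$$\begin{aligned}
\mu&=\mu^+-\mu^-, & \nu&=\nu^+-\nu^-, & \mu^\pm,\nu^\pm&\in Q_\pm, & p&\perp Q_\pm,\\
\mu_h&=\mu_h^+-\mu_h^-, & \nu_h&=\nu_h^+-\nu_h^-, & \mu_h^\pm,\nu_h^\pm&\in Q_{\pm,h}, & p_h&\perp Q_{\pm,h}.
\end{aligned}$$

If a bound is infinite, the corresponding spaces are $\{0\}$ and all terms belonging to it are omitted.

To state the remainder, write $\chi=(\xi,\mu^-,\mu^+)$ and $\psi=(\zeta,\nu^-,\nu^+)$, and define $\chi_h,\psi_h$ likewise. Written out, the functional [8, (4.21)] is

$$\mathcal M(\chi,\psi)=I(\xi)+\mathcal L'(\xi)(\zeta)+(\mu^+-\mu^-,p)+(\nu^-,q_--q)+(\nu^+,q-q_+). \tag{4.3}$$

With $e=(\chi-\chi_h,\psi-\psi_h)$, let

$$R_3=\frac12\int_0^1\mathcal M'''\big((\chi_h,\psi_h)+se\big)(e,e,e)\,s(s-1)\,ds.$$

**THEOREM 4.2** (Vexler and Wollner). *Suppose that (2.2), (2.3), (3.2) and Assumption 2 hold. Then, for all $\tilde\xi_h,\tilde\zeta_h\in\mathcal X_h$, $\tilde\mu_h^\pm,\tilde\nu_h^\pm\in Q_{\pm,h}$ and $\tilde\mu^\pm,\tilde\nu^\pm\in Q_\pm$,*

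$$I(q,u)-I(q_h,u_h)=\tfrac12\rho(\zeta-\tilde\zeta_h)+\tfrac12\rho^*(\xi-\tilde\xi_h)+\tfrac12T+R_3, \tag{4.4}$$

*where*

$$\begin{aligned}
T={}&(\nu^--\tilde\nu_h^-,\,q_--q_h)+(\tilde\nu^--\nu_h^-,\,q_--q)\\
&+(\nu^+-\tilde\nu_h^+,\,q_h-q_+)+(\tilde\nu^+-\nu_h^+,\,q-q_+)\\
&+(\mu^--\tilde\mu_h^-,\,-p_h)+(\tilde\mu^--\mu_h^-,\,-p)\\
&+(\mu^+-\tilde\mu_h^+,\,p_h)+(\tilde\mu^+-\mu_h^+,\,p).
\end{aligned}$$

*Proof.* Assumption 2 gives $(\mu,p)=(\mu_h,p_h)=0$, so Theorem 4.1 applies. The last three terms of (4.3) are polynomials of degree at most two, so $R_3=R$.

Each line of $T$ has the form $(\lambda-\tilde\lambda_h,c_h)+(\tilde\lambda-\lambda_h,c)$, with $c=\pm(q-q_\pm)$ for $\lambda=\nu^\pm$ and $c=\pm p$ for $\lambda=\mu^\pm$. In each case $c\perp Q_\pm$ and $c_h\perp Q_{\pm,h}$, by the definition of these spaces or by Assumption 2. Thus $c\perp\lambda,\tilde\lambda$ and $c_h\perp\lambda_h,\tilde\lambda_h$, and

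$$(\lambda-\tilde\lambda_h,c_h)+(\tilde\lambda-\lambda_h,c)=(\lambda,c_h)-(\lambda_h,c)=-(\lambda+\lambda_h,\,c-c_h). \tag{4.5}$$

Since $c-c_h$ equals $\pm(q-q_h)$ or $\pm(p-p_h)$, respectively, the four lines add up to $T=-C$. ∎

*Remark 4.1.* Theorem 4.2 contains [8, Theorem 4.3] in full. The fourteen residual terms of [8, (4.41)] are the six components in Remark 3.1 and the eight terms of $T$. Our hypotheses are among theirs, as the following comparison shows.

| Here | In [8] |
|---|---|
| (2.2) | (2.18a)–(2.18c) |
| (2.3) | (4.32a)–(4.32c) |
| (3.2) | (3.15a)–(3.15c), (4.35a)–(4.35c) |
| splittings and spaces in Assumption 2 | the definitions of the multipliers and of $\mathcal Y_{\rm ad}$, $\bar{\mathcal Y}_{\rm ad}$, $\mathcal Y_{{\rm ad},h}$, $\bar{\mathcal Y}_{{\rm ad},h}$ |
| $p\perp Q_\pm$, $p_h\perp Q_{\pm,h}$ | (4.32d), (4.32e), (4.35d), (4.35e) |

For the second row, note that the auxiliary Lagrangian $\mathcal N$ of [8] equals $I'(\xi)(\zeta)+\frac12\mathcal L''(\xi)(\zeta,\zeta)$. For the last row, note that the bounds $p_\pm$ and $p_{h,\pm}$ imposed there on the dual control vanish on $\omega_\pm$ and $\omega_{\pm,h}$. The remaining conditions of [8], including all sign conditions, are not needed.

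*Remark 4.2.* The condition $p\perp Q_\pm$ forces $p=0$ on the whole active set. Without strict complementarity, the solution of the auxiliary problem [8, (4.23), (4.24)] need not have this property; see section 5. It does vanish wherever $\mu\ne0$, so it satisfies the condition $(\mu,p)=0$ of Theorem 4.1.

### 4.3. Error in the cost functional.

For $I=J$ the dual solutions can be written down. With $e_\xi=\xi-\xi_h$, let

$$R_1=\frac12\int_0^1\mathcal L'''(\xi_s)(e_\xi,e_\xi,e_\xi)\,s(s-1)\,ds.$$

**COROLLARY 4.3.** *Suppose that (2.2) holds and that $\rho=0$ on $\mathcal X_h$. Then, for all $\tilde\xi_h=(\tilde q_h,\tilde u_h,\tilde z_h)\in\mathcal X_h$,*

$$J(q,u)-J(q_h,u_h)=\tfrac12\rho(\xi-\tilde\xi_h)-\tfrac12(\mu+\mu_h,\,q-q_h)+R_1. \tag{4.6}$$

*Proof.* Take $I=J$, $\zeta=(0,0,z)$, $\zeta_h=(0,0,z_h)$, $\nu=\mu$ and $\nu_h=\mu_h$. Then $g(s)=\mathcal L(\xi_s)$. Equation (2.3) is (2.2) tested with $(\delta q,\delta u,0)$, and $\rho^*(\delta\xi)=\rho(\delta q,\delta u,0)$. Apply Theorem 4.1 with $\tilde\zeta_h=(0,0,\tilde z_h)$. ∎

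*Remark 4.3.* Both estimates of [8] for the cost functional follow from (4.6).

First, let $q_h\in Q_{\rm ad}$ and let $q$ satisfy the variational inequality $\mathcal L'_q(\xi)(r-q)\ge0$ for $r\in Q_{\rm ad}$. Then $(\mu,q-q_h)\ge0$. For $\tilde q_h=q_h$ the terms with $\mu_h$ in (4.6) cancel, and we obtain [8, Theorem 4.1]:

$$J(q,u)-J(q_h,u_h)\le\tfrac12\mathcal L'(\xi_h)(q-q_h,\,u-\tilde u_h,\,z-\tilde z_h)+R_1.$$

Second, let $\mu$ and $\mu_h$ split as in Assumption 2. By (4.5), the term $-(\mu+\mu_h,q-q_h)$ equals the first two lines of $T$ with $\nu$ replaced by $\mu$. This is [8, Theorem 4.2]. The remainder there equals $R_1$, because the extended Lagrangian of [8] differs from $\mathcal L$ by a quadratic polynomial.

## 5. Example.

We check (4.2) on a problem without strict complementarity. Let $V=H_0^1(0,1)$ and $Q=Q_h=\mathbb R$, and let $V_h$ consist of the continuous piecewise linear functions in $V$ on a uniform mesh of width $h\le\frac12$. We consider

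$$\text{minimize}\quad\tfrac12q^2-12\int_0^1u\,dx\qquad\text{subject to}\quad-u''=q,\quad q\le1,$$

with $I(q,u)=q$.

Let $\phi(x)=x(1-x)/2$ and let $\phi_h$ be its nodal interpolant. Then $12\int\phi=1$ and $12\int\phi_h=12\int\phi'\phi_h'=1-h^2$. The solutions are

$$\xi=(1,\phi,-12\phi),\qquad\xi_h=\big(1-h^2,(1-h^2)\phi_h,-12\phi_h\big),\qquad\mu=\mu_h=0.$$

The error in $I$ is therefore $h^2$. The bound is inactive for $q_h$, and the discrete dual solution with $\nu_h=0$ is $\zeta_h=(-1,-\phi_h,0)$. The solutions of (2.3) are

$$\zeta=(p,p\phi,0),\qquad\nu=-1-p,\qquad p\in\mathbb R.$$

Theorem 4.1 applies to each of them. With $\tilde\xi_h=\tilde\zeta_h=0$ we compute

$$\rho(\zeta)=-ph^2,\qquad\rho^*(\xi)=h^2,\qquad C=-(1+p)h^2,\qquad R=0,$$

so the right-hand side of (4.2) is $h^2$ for every $p$.

Here $Q_+=\mathbb R$ and $Q_-=\{0\}$. Condition [8, (4.32e)] forces $p=0$ and hence $\nu^+=-1$, whereas [8, (4.32g)] requires $\nu^+\ge0$. The dual system of [8] thus has no solution in this example. Theorem 4.2 still applies with $p=0$. Theorem 4.1 also applies with $p=-1$, which solves the auxiliary problem of [8], namely to minimize $p+\frac12p^2$ over $p\le0$.
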